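\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbf R}
\newcommand{\Qb}{\overline{\mathbf Q}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\sgn}{sgn}

\title{Hilbert's third problem for the probability content of an algebraic
polytope under a multivariate normal distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that two bounded polytopes in $\R^d$ with algebraic vertices have the
same standard normal probability if and only if they are stably scissors
congruent under the orthogonal group. If both are convex and contain the origin
in their interiors, then equal probability implies that one can be cut into
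finitely many polytopes and reassembled into the other by orthogonal maps.
This holds in every dimension.
We also prove the period conjecture of Kontsevich and Zagier for integrals of a
polynomial times a Gaussian function over bounded polytopes, with algebraic data.
As consequences, the ratio of the probabilities of two algebraic polytopes in
$\R^d$ is rational or transcendental, and a generic algebraic simplex is
determined among algebraic simplices, up to an orthogonal map, by its
probability alone.

\noindent{\bf keywords\/:}
Holonomic Gradient Method, Scissors Congruence, $E$-function, Exponential Period
\end{abstract}

\section{Introduction}
The holonomic gradient method (HGM) \cite{NNNOSTT} computes an integral by
solving a linear differential equation in its parameters.
Koyama \cite{K1,K2} developed it for the normal probability content of a
polyhedron. For a bounded polyhedron $P$ in general position, he follows the
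dilates $tP$ from $t=0$ to $t=1$, and he obtains the initial values exactly from
an inclusion--exclusion identity for the faces.
Two features of this initial value problem have an arithmetic meaning.
The equation has no singular point on the path, and the initial values are
algebraic in the data once the normalizing constant is removed.

In this paper we use these features to answer a question which numerical
evaluation cannot settle: when are two such probabilities exactly equal?
Let $\gamma$ be the standard normal distribution on $\R^d$. The number
$\gamma(P)$ does not change if we cut a polytope $P$ into pieces and move each
piece by an orthogonal map. We ask whether every equality arises in this way.
For arbitrary real vertices it does not, by the intermediate value theorem.
We therefore consider \emph{algebraic} polytopes, whose vertices have algebraic
coordinates. Any nonsingular normal distribution with algebraic mean and
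covariance reduces to $\gamma$ by an affine map which preserves this class.

For volume and Euclidean motions, the same question is Hilbert's third problem.
Dehn \cite{Dehn} answered it in the negative, already for algebraic polytopes.
Complete invariants in dimensions three and four are due to Sydler and Jessen;
see \cite{Dupont} for these results and for the difficulties in higher
dimensions and in spherical geometry.

For $\gamma$ the answer is positive in every dimension.
We show that bounded algebraic polytopes $P$ and $Q$ satisfy
$\gamma(P)=\gamma(Q)$ if and only if they become scissors congruent under $O(d)$
after the same auxiliary pieces are added to both.
No auxiliary pieces are needed when $P$ and $Q$ are convex and contain the origin
in their interiors (Theorem \ref{main}).
Thus, for an algebraic polytope, one real number determines the volume, the Dehn
invariant, and the probability under every spherically symmetric density.
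For a generic algebraic simplex it determines the simplex, among algebraic
simplices and up to $O(d)$ (Theorem \ref{rigid}).

Kontsevich and Zagier \cite{KZ} conjectured that all relations among periods
follow from additivity, change of variables and Stokes' formula.
The analogue for exponential periods is discussed in \cite{KZ,FJ}, and the
connection with Hilbert's third problem in \cite{CV}.
For ordinary periods in one dimension, the linear relations were determined by
Huber and W\"ustholz \cite{HW}.
We prove the conjecture for Gaussian integrals with polynomial factors over
bounded algebraic polytopes of arbitrary dimensions (Theorem \ref{KZ}).
We also obtain transcendence results for probabilities and critical values
(Theorems \ref{trans} and \ref{unbounded}).
Only the last of these applies to unbounded polyhedra. We do not characterize
equality in the unbounded case, which contains the problem of comparing volumes
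of spherical simplices.

The transcendence input is Beukers' refinement \cite{Beukers} of the
Siegel--Shidlovskii theorem. The case $d=1$, which concerns values of the error
function, belongs to the classical theory \cite{Shid}.
The reduction of normal probabilities to orthoschemes follows Schl\"afli's
treatment of spherical volumes; see Ruben \cite{Ruben} and \cite{MHK}.
Our proof of functional independence adapts a standard argument for iterated
integrals \cite{DDMS}, and the removal of auxiliary pieces is modeled on Zylev's
theorem for transitive groups (see \cite{Sah}).
Adamczewski and Rivoal \cite{AR} gave an algorithm which decides whether a given
$E$-function takes an algebraic value at a given algebraic point. Here we
describe all relations in an infinite family by a geometric criterion.
Inverse problems which use a whole function $t\mapsto\gamma(tP)$ are related to
the recovery of a normal vector from its minimum; see \cite{RMS} for three
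variables. We use a single value.

The rest of the paper has the following plan.
Section \ref{sec:prev} recalls the results which we need.
Section \ref{sec:flag} decomposes a polytope into orthoschemes, and
Section \ref{sec:ind} proves that their probability contents are linearly
independent. Section \ref{sec:sc} treats scissors congruence, and
Section \ref{sec:KZ} the period conjecture.
Section \ref{sec:tr} gives the transcendence results.
A cancellation lemma is proved in the appendix.

\section{Summary of Previous Work}\label{sec:prev}
The Pfaffian system of \cite{K1} has one unknown function for each nonempty face
of a polyhedron in general position. By \cite{K2}, this function is a Gaussian
integral over the face. We use a version of the system along the path $tP$ which
does not require general position, and we derive it directly in
Section \ref{sec:ind}.

We write $\Qb\subset\mathbf C$ for the field of algebraic numbers, and
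$\mathbf A=\Qb\cap\R$.
A series $\sum_{n\geq0}u_nz^n/n!$ with $u_n\in\Qb$ is an \emph{$E$-function} if
it satisfies a linear differential equation over $\Qb(z)$ and there is a constant
$C$ with the following properties. All conjugates of $u_n$ have modulus at most
$C^{n+1}$, and $u_0,\dots,u_n$ have a common denominator at most $C^{n+1}$.

\begin{theorem}[{Beukers \cite[Corollary 1.4]{Beukers}}]\label{beukers}
Let $f=(f_1,\dots,f_m)^\top$ be a vector of $E$-functions such that $f'=Mf$,
where $M$ has entries in $\Qb(z)$. Suppose that $f_1,\dots,f_m$ are linearly
independent over $\mathbf C(z)$. If $\xi\in\Qb$ is neither zero nor a pole of
$M$, then $f_1(\xi),\dots,f_m(\xi)$ are linearly independent over $\Qb$.
\end{theorem}

We next fix the language of scissors congruence.
A \emph{convex polytope} in $\R^d$ is always bounded and $d$-dimensional.
A \emph{configuration} is a finite list of convex polytopes, each regarded as
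lying in its own copy of $\R^d$. It is \emph{algebraic} if all its vertices lie
in $\mathbf A^d$. A polytope which is not convex is regarded as a configuration
by means of a dissection. We write $A+B$ for the concatenation of two lists, and
we extend measures to lists by summation.

We write $A\approx B$ if the members of $A$ and $B$ can be dissected so that the
resulting lists are $Z_1,\dots,Z_N$ and $g_1Z_1,\dots,g_NZ_N$ with $g_i\in O(d)$.
This is an equivalence relation. We call $A$ and $B$
\emph{stably scissors congruent} if $A+R\approx B+R$ for some configuration $R$.
If the sums of the indicator functions of the members of $A$ and of $B$ agree
almost everywhere, then $A\approx B$. To see this, cut along all the facet
hyperplanes.

\section{Inclusion--Exclusion Identity for Flags}\label{sec:flag}
A \emph{word} is a finite sequence $w=(a_1,\dots,a_d)$ of positive real numbers.
It is \emph{algebraic} if its letters $a_k$ are algebraic.
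We write $av$ for the word with first letter $a$ and remainder $v$.
The \emph{orthoscheme} of $w$ is the simplex
$$
T(w)=\left\{x\in\R^d \;\middle|\;
1\geq \frac{x_1}{a_1}\geq\dots\geq\frac{x_d}{a_d}\geq0\right\}.
$$
Its vertices are $a_1e_1+\dots+a_ke_k$ $(0\leq k\leq d)$.

Let $P$ be a convex polytope. For a nonempty face $F$, let $o_F$ be the point of
$\aff F$ nearest to the origin. In particular $o_P=0$.
A \emph{flag} is a chain of faces
$\phi=(P=F_0\supset F_1\supset\dots\supset F_d)$ with $\dim F_k=d-k$.
Let $\nu_k$ be the outer unit normal of $F_k$ as a facet of $F_{k-1}$.
Then $\nu_1,\dots,\nu_d$ is an orthonormal basis, and
$$
o_{F_k}=o_{F_{k-1}}+h_k\nu_k\quad(1\leq k\leq d)
$$
for some real numbers $h_k$. We put
\begin{gather*}
w(\phi)=(|h_1|,\dots,|h_d|),\qquad
\varepsilon(\phi)=\sgn(h_1\cdots h_d),\\
T_\phi=\conv(o_{F_0},\dots,o_{F_d}).
\end{gather*}
Flags with $\varepsilon(\phi)=0$ are omitted from all sums.
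For the other flags, the orthogonal map $e_k\mapsto\sgn(h_k)\nu_k$ carries
$T(w(\phi))$ onto $T_\phi$. If $P$ is algebraic, then so are this map and the word
$w(\phi)$.

\begin{lemma}\label{flag}
We have $\one_P=\sum_\phi\varepsilon(\phi)\one_{T_\phi}$ almost everywhere.
\end{lemma}
\begin{proof}
For a facet $F$ with outer unit normal $\nu_F$, write $o_F=h_F\nu_F$.
A generic ray $\{\lambda x\mid\lambda\geq1\}$ can enter $P$ only through a facet
with $h_F<0$, and can leave it only through a facet with $h_F>0$.
The number of exits minus the number of entries is $\one_P(x)$. Hence
$$
\one_P=\sum_F\sgn(h_F)\one_{\conv(0,F)}
$$
almost everywhere. By induction on $d$, the lemma holds for each $F$ in the space
$\aff F$ with origin $o_F$. Taking pyramids with apex $0$ gives the lemma for $P$.
\end{proof}

We define the \emph{symbol} of $P$ by
$$
S(P)=\sum_\phi\varepsilon(\phi)\,[w(\phi)].
$$
It lies in the free abelian group generated by the words.
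The symbol of a configuration is the sum of the symbols of its members.

\section{Linear Independence of the Probability Contents}\label{sec:ind}
For a word $w=(a_1,\dots,a_d)$ and $t>0$, let
$$
G_w(t)=\int_{tT(w)}e^{-|x|^2/2}dx
=a_1\cdots a_d\int_{t\geq s_1\geq\dots\geq s_d\geq0}
e^{-\sum_ka_k^2s_k^2/2}ds.
$$
For the empty word we put $G_\emptyset=1$. Then
\begin{equation}\label{ode}
G_{av}'(t)=a\,e^{-a^2t^2/2}G_v(t).
\end{equation}
If a configuration $A$ in $\R^d$ has symbol $\sum_wn_w[w]$, then
Lemma \ref{flag} gives
\begin{equation}\label{expand}
\gamma(tA)=(2\pi)^{-d/2}\sum_wn_wG_w(t).
\end{equation}

\begin{lemma}\label{funind}
The functions $e^{-ct^2/2}G_w(t)$, where $c\in\R$ and $w$ is a word, are linearly
independent over $\mathbf C[t]$.
\end{lemma}
\begin{proof}
Let $\mathcal R$ be the ring of finite sums $\sum_cp_c(t)e^{-ct^2/2}$ with
$p_c\in\mathbf C[t]$. Such an expression is unique, as one sees by letting
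$t\to\infty$. It is enough to prove that the $G_w$ are linearly independent over
$\mathcal R$.

We first show that a nonzero ideal of $\mathcal R$ which is closed under
differentiation contains $1$. Take a nonzero element of the ideal with the fewest
terms. After multiplication by an exponential, one of its terms is a polynomial.
Repeated differentiation removes this term and no other, so by minimality there
is no other term. A suitable derivative of this polynomial is a nonzero constant.

Now suppose that there is a nontrivial relation $\sum_{w\in W}r_wG_w=0$ with
$r_w\in\mathcal R$. We can take $W$ finite and closed under deletion of the first
letter, and we put $r_w=0$ for $w\notin W$.
Order $W$ totally, with shorter words first. Among the nontrivial relations
supported in $W$, let $u$ be the smallest word which occurs as the largest word
of a relation. Clearly $u\neq\emptyset$.
By \eqref{ode}, the derivative of a relation is the relation with coefficients
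\begin{equation}\label{derived}
r_w'+\sum_aa\,e^{-a^2t^2/2}r_{aw}\quad(w\in W).
\end{equation}
If a relation involves only words $w\leq u$, then so does its derivative, and the
new coefficient of $G_u$ is $r_u'$. The coefficients $r_u$ of such relations
therefore form a nonzero ideal which is closed under differentiation.
Hence we can take $r_u=1$.

By the choice of $u$, all the expressions \eqref{derived} now vanish.
In particular, $r_w$ is constant whenever $w$ has the same length as $u$.
Write $u=bv$, and let $p(t)$ be the coefficient of $e^{-b^2t^2/2}$ in $r_v$.
The vanishing of \eqref{derived} for $w=v$ gives $p'-b^2tp+b=0$.
No polynomial satisfies this equation, which is a contradiction.
\end{proof}

For $c\in\mathbf A$ and an algebraic word $w$, we put
$$
E_{c,w}(z)=\int_{T(w)}e^{-z(c+|x|^2)/2}dx,\qquad
E_{c,\emptyset}(z)=e^{-cz/2}.
$$
If $w$ has length $d$, then
\begin{equation}\label{EG}
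E_{c,w}(t^2)=t^{-d}e^{-ct^2/2}G_w(t).
\end{equation}

\begin{lemma}\label{Efun}
Each $E_{c,w}$ is an $E$-function. We have
$E_{c,\emptyset}'=-\frac c2E_{c,\emptyset}$ and, if $av$ has length $d$,
\begin{equation}\label{system}
2z\,E_{c,av}'=-(d+cz)E_{c,av}+a\,E_{c+a^2,v}.
\end{equation}
\end{lemma}
\begin{proof}
Equation \eqref{system} follows from \eqref{ode} by differentiating \eqref{EG}.
Thus $E_{c,w}$ is a component of a solution of a finite linear system over
$\Qb(z)$, and it satisfies a linear differential equation.
Its $n$th derivative at $0$ is
$$
u_n=a_1\cdots a_d\left(-\frac12\right)^n
\int_{1\geq s_1\geq\dots\geq s_d\geq0}\Bigl(c+\sum_ka_k^2s_k^2\Bigr)^nds.
$$
The integral of a monomial $s_1^{m_1}\cdots s_d^{m_d}$ over this domain is
$$
\prod_{k=1}^d\frac1{m_k+\dots+m_d+d-k+1}.
$$
Hence $u_n$ is a polynomial in $c,a_1,\dots,a_d$ with rational coefficients.
Its conjugates are given by the same integral with conjugate parameters, so they
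grow at most exponentially.
Let $D$ be a common denominator of $c,a_1,\dots,a_d$. Then
$2^nD^{2n+d}\operatorname{lcm}(1,\dots,2n+d)^d$ is a common denominator of
$u_0,\dots,u_n$. It grows at most exponentially by Chebyshev's estimate.
\end{proof}

\begin{theorem}\label{values}
The numbers $e^{-c/2}G_w(1)$, where $c\in\mathbf A$ and $w$ is an algebraic word
of any length, are linearly independent over $\Qb$.
\end{theorem}
\begin{proof}
Any finite set of pairs $(c,w)$ lies in a finite set which is closed under
$(c,av)\mapsto(c+a^2,v)$. By Lemma \ref{Efun}, the corresponding functions
$E_{c,w}$ are $E$-functions, and they satisfy a first order system whose only
possible pole is $z=0$. By \eqref{EG} and Lemma \ref{funind}, they are linearly
independent over $\mathbf C(z)$. We apply Theorem \ref{beukers} with $\xi=1$.
\end{proof}

\section{Scissors Congruence}\label{sec:sc}
For a nonempty configuration $A$, let $r(A)$ be the largest norm of a point of
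$A$. The first two propositions of this section allow arbitrary real vertices.

\begin{proposition}\label{stable}
For nonempty configurations $A$ and $B$ in $\R^d$, the following are equivalent:
\begin{enumerate}
\item[(a)] $S(A)=S(B)$;
\item[(b)] $A+R\approx B+R$ for some configuration $R$;
\item[(c)] $\gamma(tA)=\gamma(tB)$ for all $t>0$.
\end{enumerate}
In this case $r(A)=r(B)$, and $R$ can be chosen in the ball $|x|\leq r(A)$.
\end{proposition}
\begin{proof}
Let $A^+$ and $A^-$ be the lists of the simplices $T_\phi$ of the members of $A$
with $\varepsilon(\phi)=1$ and $-1$, respectively. Define $B^\pm$ in the same way.
Lemma \ref{flag} gives $A+A^-\approx A^+$ and $B+B^-\approx B^+$.
If (a) holds, then $A^++B^-\approx B^++A^-$, and (b) holds with $R=A^-+B^-$.
Clearly (b) implies (c). By \eqref{expand} and Lemma \ref{funind}, (c) implies (a).

Under (b), $A$ and $B$ have the same volume outside each ball about the origin,
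so $r(A)=r(B)$. The last assertion follows because $|o_F|\leq|x|$ for $x\in F$.
\end{proof}

To remove $R$ we need a cancellation law. The classical law does not apply,
because an orthogonal map cannot change the distance of a piece from the origin.
We prove the following substitute in the appendix.

\begin{lemma}\label{cancel}
Let $d\geq2$ and $A+R\approx B+R$. Suppose that some member $K$ of $B$ contains
the origin in its interior, and that $R$ lies in the open ball $|x|<r(K)$.
Then $A\approx B$.
\end{lemma}

We call a configuration \emph{centered} if each of its members contains the
origin in its interior.

\begin{proposition}\label{centered}
If $A$ and $B$ are nonempty centered configurations in $\R^d$ with $S(A)=S(B)$,
then $A\approx B$.
\end{proposition}
\begin{proof}
We use induction on $d$. For $d=1$ it is enough to cut each interval at the
origin. Let $d\geq2$ and $r=r(A)=r(B)$. We first match the parts of $A$ and $B$
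near the sphere $|x|=r$.

Let $P$ be a convex polytope in the ball $|x|\leq r$, and let $v\in P$ have norm
$r$. Then $v$ is a vertex, and $\langle x-v,v\rangle<0$ for every other $x\in P$.
Hence
$$
P_v=\{v+\lambda(x-v)\mid x\in P,\ \lambda\geq0\}\cap v^\perp
$$
is a convex polytope in $v^\perp$. We identify $v^\perp$ with $\R^{d-1}$ by a
linear isometry. For a configuration $C$ in the ball, let $\partial C$ be the list
of all the $P_v$, where $P$ is a member of $C$.
A dissection of $P$ induces a dissection of $P_v$, and $(gP)_{gv}=g(P_v)$ for
$g\in O(d)$. Thus $\partial$ respects $+$ and $\approx$.

By Proposition \ref{stable}, $\partial A$ and $\partial B$ are stably scissors
congruent, and so they have the same symbol. They are centered, because $A$ and
$B$ are. By induction, $\partial A\approx\partial B$.

In this congruence, each piece $Z\subset v^\perp$ is carried to a piece
$Z'\subset v'^\perp$ by a linear isometry. We extend it to an element of $O(d)$
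by $v\mapsto v'$. For $\theta>0$, this element carries the pyramid
$v+\theta(\conv(v,Z)-v)$ onto $v'+\theta(\conv(v',Z')-v')$.
For small $\theta$, these pyramids dissect the caps
$P\cap\{\langle x,v\rangle\geq(1-\theta)r^2\}$ at all the vertices of norm $r$,
and the caps of one member are disjoint. Therefore
$$
A\approx A_0+A_1,\qquad B\approx B_0+B_1,\qquad A_0\approx B_0,
$$
where $A_1$ and $B_1$ lie in the open ball $|x|<r$.

The configurations $A_1$ and $B_1$ satisfy condition (c) of
Proposition \ref{stable}. Hence $A_1+R\approx B_1+R$ for some $R$ in the open
ball, and so $A+R\approx B+R$. We apply Lemma \ref{cancel} to a member $K$ of $B$
with $r(K)=r$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Let $P$ and $Q$ be bounded algebraic polytopes, or more generally nonempty
algebraic configurations, in $\R^d$. The following are equivalent:
\begin{enumerate}
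\item[(i)] $\gamma(P)=\gamma(Q)$;
\item[(ii)] $S(P)=S(Q)$;
\item[(iii)] $P$ and $Q$ are stably scissors congruent under $O(d)$.
\end{enumerate}
If $P$ and $Q$ are convex polytopes which contain the origin in their interiors,
then these conditions are also equivalent to $P\approx Q$.
\end{theorem}
\begin{proof}
The words in $S(P)$ and $S(Q)$ are algebraic. Thus (i) and (ii) are equivalent by
\eqref{expand} and Theorem \ref{values}. The rest follows from
Propositions \ref{stable} and \ref{centered}.
\end{proof}

\begin{example}
Let $\Delta_d=\conv(0,e_1,\dots,e_d)$. The triangle $\Delta_2$ and the square
$[0,1/\sqrt2]^2$ both have symbol $2[(1/\sqrt2,1/\sqrt2)]$, so their
probabilities are equal.
For $d=3$, put $w=(1/\sqrt3,1/\sqrt6,1/\sqrt2)$. Then $S(\Delta_3)=6[w]$.
The box $[0,1/\sqrt3]\times[0,1/\sqrt6]\times[0,1/\sqrt2]$ has the same volume as
$\Delta_3$, but its symbol is the sum of the six permutations of $w$.
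By Theorem \ref{values}, the ratio of the two probabilities is transcendental.
\end{example}

In the generic case, the probability content determines the polytope itself.

\begin{theorem}\label{rigid}
Let $P$ and $Q$ be convex algebraic polytopes in $\R^d$. Suppose that the numbers
$|o_F|$ are distinct as $F$ ranges over the nonempty faces of $P$, including $P$.
Suppose also that $Q$ has no more flags than $P$.
If $\gamma(P)=\gamma(Q)$, then $P=gQ$ for some $g\in O(d)$.
\end{theorem}
\begin{proof}
Along a flag we have $|o_{F_k}|^2=h_1^2+\dots+h_k^2$. Hence every flag of $P$ has
a nonzero sign, and different flags of $P$ have different words.
By Theorem \ref{main}, $S(Q)=S(P)$. Counting terms, we obtain a bijection
$\psi\mapsto\psi^*$ from the flags of $Q$ to those of $P$ which preserves words
and signs. Let $g_\psi\in O(d)$ carry the vertices of $T_\psi$ in order to those
of $T_{\psi^*}$. Write $\omega(\phi)=\det(\nu_1,\dots,\nu_d)$ for a flag $\phi$.
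Since $\varepsilon(\psi)=\varepsilon(\psi^*)$, we have
$\det g_\psi=\omega(\psi)\omega(\psi^*)$.

Let $\psi$ and $\chi$ be flags of $Q$ which differ only in the $k$th face.
The numbers $|o_F|$ distinguish the faces of $P$, so $\psi^*$ and $\chi^*$ also
differ only in the $k$th face. Thus $g_\psi$ and $g_\chi$ agree on the $d-1$
linearly independent vectors $o_{F_j}$ $(j\neq0,k)$.
Changing one face of a flag reverses $\omega$. Indeed, for $k=d$ it reverses
$\nu_d$, and for $k<d$ it replaces $(\nu_k,\nu_{k+1})$ by an oppositely oriented
basis of the same plane. Hence $\det g_\psi=\det g_\chi$, and so $g_\psi=g_\chi$.

Any two flags of a convex polytope are joined by a sequence of such changes.
Therefore all the $g_\psi$ equal one map $g$, which carries the vertex set of $Q$
onto that of $P$.
\end{proof}

All simplices in $\R^d$ have the same number of flags. For a proper face $F$ of a
simplex, $|o_F|^2$ is a rational function of the vertices of $F$ which depends on
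each of them. The hypothesis on $P$ therefore holds for all algebraic simplices
outside a proper algebraic subset. Such a simplex is determined among algebraic
simplices, up to $O(d)$, by the number $\gamma(P)$.

\section{Relations among Gaussian Integrals}\label{sec:KZ}
We now allow moments, different normal distributions, and different dimensions
in one relation. Consider triples $\langle P,p,q\rangle$ of the following kind.
The set $P$ is a convex algebraic polytope in some $\R^d$ with $d\geq0$, and
$p\in\Qb[x]$. The polynomial $q\in\mathbf A[x]$ has degree at most two, and its
quadratic part is positive definite. The \emph{value} of the triple is
$\int_Pp\,e^{-q}dx$, which means the number $pe^{-q}$ when $d=0$.

Let $\mathcal P$ be the $\Qb$-vector space generated by the triples, subject to
three rules.
\begin{enumerate}
\item[(R1)] A triple is linear in $p$, and additive under dissections of $P$ into
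convex algebraic polytopes.
\item[(R2)] For an invertible affine map $f$ with coefficients in $\mathbf A$,
$$
\langle fP,p,q\rangle=\langle P,|\det f|\,p\circ f,q\circ f\rangle.
$$
\item[(R3)] For each facet $F$ of $P$, let $\nu_F$ be the outer unit normal, and
let $f_F:\R^{d-1}\to\aff F$ be an isometry with coefficients in $\mathbf A$. Then
$$
\langle P,\partial_ip-p\,\partial_iq,q\rangle
=\sum_F(\nu_F)_i\,\langle f_F^{-1}F,p\circ f_F,q\circ f_F\rangle.
$$
\end{enumerate}
The last rule is the divergence theorem. The values satisfy all three rules, so
they define a linear map $\mathcal P\to\mathbf C$.

\begin{theorem}\label{KZ}
The map $\mathcal P\to\mathbf C$ is injective. That is, every $\Qb$-linear
relation among the values of the above triples follows from
{\rm(R1)}, {\rm(R2)} and {\rm(R3)}. A basis of $\mathcal P$ is given by
$$
\bigl\langle T(w),1,(c+|x|^2)/2\bigr\rangle
\qquad(c\in\mathbf A,\ w\text{ an algebraic word}).
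$$
\end{theorem}
\begin{proof}
The values of the displayed triples are linearly independent by
Theorem \ref{values}. It remains to show that every triple lies in their span.
We use induction on $d$. The case $d=0$ is clear.

By (R2) we can assume that $q=(c+|x|^2)/2$. Every polynomial is a constant plus a
sum of terms $\partial_ip_i-x_ip_i$, as one sees by induction on the degree.
Rule (R3) replaces these terms by triples of dimension $d-1$. So we can assume
that $p=1$.
Cut $P$ and all the $T_\phi$ along all their facet hyperplanes, which are
algebraic. Then Lemma \ref{flag} and (R1) give
$$
\langle P,1,q\rangle=\sum_\phi\varepsilon(\phi)\langle T_\phi,1,q\rangle.
$$
Finally, $\langle T_\phi,1,q\rangle=\langle T(w(\phi)),1,q\rangle$ by (R2).
\end{proof}

By Fubini's theorem, a product of values is the value of a triple on the product
polytope. Hence all \emph{polynomial} relations over $\Qb$ follow from the three
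rules and Fubini's theorem.
The reduction in the proof is a finite computation with algebraic numbers, so it
decides whether a given polynomial in such integrals vanishes.
If the expression is real and does not vanish, numerical evaluation with
increasing precision finds its sign.
In particular, the probabilities of two bounded algebraic polytopes in $\R^d$ can
be compared exactly.

\section{Transcendence of Probabilities and Critical Values}\label{sec:tr}
The factor $(2\pi)^{-d/2}$ in \eqref{expand} lies outside the scope of
Theorem \ref{values}. For this reason we do not prove that $\gamma(P)$ is
transcendental for any one specified $P$. However, the factor cancels in ratios,
and this strongly restricts the possible exceptions.

\begin{theorem}\label{trans}
\begin{enumerate}
\item[(a)] If $P$ and $Q$ are bounded algebraic polytopes in $\R^d$, then
$\gamma(P)/\gamma(Q)$ is rational or transcendental. It is rational if and only if
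$S(P)$ and $S(Q)$ are proportional.
\item[(b)] There is a constant $\rho$ such that, for every $d\geq1$ and every
bounded algebraic polytope $P\subset\R^d$ with $r(P)\neq\rho\sqrt d$, the number
$\gamma(P)$ is transcendental.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that $\gamma(P)=\lambda\gamma(Q)$ with $\lambda\in\Qb$. By \eqref{expand}
and Theorem \ref{values}, $S(P)=\lambda S(Q)$. Both symbols are nonzero and have
integer coefficients, so $\lambda$ is rational. The converse in (a) follows from
\eqref{expand}. If $\lambda=m/n$, then $n$ copies of $P$ have the same symbol as
$m$ copies of $Q$, and Proposition \ref{stable} gives $r(P)=r(Q)$.

Now suppose that $P\subset\R^d$ and $Q\subset\R^e$ both have algebraic
probabilities. The Cartesian powers $P^e$ and $Q^d$ lie in $\R^{de}$, and the
ratio of their probabilities is algebraic. Hence
$\sqrt e\,r(P)=\sqrt d\,r(Q)$, which proves (b).
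\end{proof}

\begin{example}
Let $Z_1,\dots,Z_k$ $(k\geq2)$ be independent standard normal variables. The
probability that their range is at most $t$ is $\gamma(tK)$, where
$$
K=\Bigl\{x\in\R^k\Bigm|\sum_ix_i=0,\ |x_i-x_j|\leq1\ (1\leq i<j\leq k)\Bigr\}.
$$
We identify the hyperplane $\sum_ix_i=0$ with $\R^{k-1}$ by an algebraic
orthonormal basis. This is the distribution function computed by the HGM in
\cite{K2}. By Theorem \ref{trans}(b), for each $k$ the critical value of Tukey's
procedure with known variance is transcendental at every algebraic level in
$(0,1)$, with at most one exception.
\end{example}

For one-sided procedures the region is unbounded, and solid angles enter the
initial values. We still have the following.

\begin{theorem}\label{unbounded}
Let $P\subset\R^d$ be a convex polyhedron, possibly unbounded, which is defined by
linear inequalities with coefficients in $\mathbf A$. Suppose that $\gamma(tP)$ is
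not constant for $t>0$. Then $\gamma(tP)$ is transcendental for all but finitely
many algebraic $t>0$.
\end{theorem}
\begin{proof}
Put $V_P(t)=\int_{tP}e^{-|x|^2/2}dx=t^d\int_Pe^{-t^2|x|^2/2}dx$.
The divergence theorem for the field $xe^{-t^2|x|^2/2}$ gives
$$
V_P'(t)=\sum_Fh_Fe^{-h_F^2t^2/2}V_{F-o_F}(t).
$$
Here $F$ ranges over the facets, and $F-o_F$ is regarded as a polyhedron in
$\R^{d-1}$. By induction and \eqref{ode}, we have
$\gamma(tP)=\sum_{w\in W}c_wG_w(t)$, where $W$ is a finite set of algebraic words
containing $\emptyset$, and the $c_w$ are real constants.
By hypothesis, $c_w\neq0$ for some $w\neq\emptyset$.
Let $L_0$ be the field generated by the $c_w$ over $\Qb$, and let $\tau$ be its
transcendence degree. Let $\Lambda$ be the set of letters which occur in $W$.

Suppose that $\gamma(tP)$ is algebraic for infinitely many algebraic $t>0$.
Among them we can choose $t_1,\dots,t_J$ with $J>\tau$ so that the sets
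$t_j\Lambda$ are disjoint. Let $L_j$ be the field generated over $\Qb$ by the
numbers $G_w(t_j)=G_{t_jw}(1)$ $(w\in W)$, where $t_jw$ denotes the rescaled word.
Let $N_j$ be its transcendence degree.

By ordering the variables of integration, we see that a product
$G_{v_1}\cdots G_{v_m}$ is the sum of the $G_v$ over all interleavings $v$ of
$v_1,\dots,v_m$. Thus $L_j$ lies in the fraction field of the algebra spanned by
the $G_v(1)$ with letters in $t_j\Lambda$.
If $v_j$ has letters in $t_j\Lambda$ for each $j$, then any interleaving of
$v_1,\dots,v_J$ determines these words. By Theorem \ref{values}, the products
$G_{v_1}(1)\cdots G_{v_J}(1)$ are therefore linearly independent. Hence
$L_1,\dots,L_J$ are linearly disjoint over $\Qb$, and their compositum has
transcendence degree $\sum_jN_j$.

On the other hand, the numbers $G_w(t_j)$ $(w\in W)$ are linearly independent over
$\Qb$. They are linearly dependent over $L_0$, because $\gamma(t_jP)\in\Qb$.
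Algebraically independent extensions of an algebraically closed field are
linearly disjoint \cite[Chapter VIII, \S4]{Lang}. Hence $L_0L_j$ has transcendence
degree at most $N_j-1$ over $L_0$. We obtain
$\sum_jN_j\leq\tau+\sum_j(N_j-1)$, which contradicts $J>\tau$.
\end{proof}

\appendix
\section{Proof of Lemma \ref{cancel}}
For $s>0$, let $\sigma_s$ be the uniform probability measure on the sphere
$|x|=s$. Since $d\geq2$, hyperplanes are null sets for $\sigma_s$, and so
$\sigma_s$ is invariant under $\approx$.
We write $X\setminus Y$ for the closure of a difference of polytopes, regarded as
a configuration. The letter $\kappa$ denotes a large constant which depends only
on $d$.

Choose $\rho<r(K)$ so that $R$ lies in the ball $|x|\leq\rho$. The polytope $K$
is star-shaped about the origin and has an interior point of norm $\rho$. Hence
there is $\eta>0$ such that $\sigma_s(K)\geq\eta$ for $0<s\leq\rho$.
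Fix $\epsilon>0$ with $(3+2\kappa^2)\epsilon<\eta$.

Cut $R$ into thin wedges by hyperplanes through a fixed linear subspace of
codimension two. The resulting pieces can be cancelled one at a time, since $K$
remains a member of the right hand side. So we can assume that $R$ is a single
convex polytope with $\sigma_s(R)\leq\epsilon$ for all $s$.

Put $W=B+R$. The given congruence carries $R$ onto a part $R^*$ of $W$, and $A$
onto $W\setminus R^*$. Let $U=K\setminus R^*$. Then
$\sigma_s(U)\geq\eta-\epsilon$ for $s\leq\rho$.
It is enough to find a part $C$ of $U$ with $C\approx R$.
Indeed, $C$ then overlaps neither $R^*$ nor the member $R$ of $W$, and exchanging
these parts gives
$$
A\approx W\setminus R^*\approx W\setminus C\approx W\setminus R=B.
$$
We construct $C$ in two steps.

\medskip\noindent
\emph{Near the origin.}
There is $s_0\in(0,\rho]$ such that $R$ and $U$ coincide with cones, possibly
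empty, in the ball $|x|\leq s_0$. Fix $\lambda>0$ with $\lambda\sqrt d<s_0$.
Cut the cube $[-\lambda,\lambda]^d$ into pyramids with apex $0$ over the cells of
a fine grid on its boundary. For small $\delta$ we can arrange that each pyramid
lies within angle $\delta$ of a marked direction and has normalized solid angle
at least $\delta^{d-1}/\kappa$.

When $\delta$ is small, the pyramids whose interiors meet $R$ have total solid
angle at most $2\epsilon$. So there are at most $2\kappa\epsilon\delta^{1-d}$ of
them. Also, the directions whose cap of radius $\delta$ lies in the cone of $U$
have measure at least $\eta-2\epsilon$.
We assign such a direction to each of these pyramids in turn, at angle more than
$2\delta$ from all earlier choices. One earlier choice excludes measure at most
$\kappa\delta^{d-1}$, so all of them exclude at most
$2\kappa^2\epsilon<\eta-2\epsilon$. Thus a choice is always possible.

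Rotating each marked direction to its assigned direction places the pieces of
$R\cap[-\lambda,\lambda]^d$ in $U$ without overlap. Let $U_1$ be the unused part
of $U$. Then $\sigma_s(U_1)\geq\eta-2\epsilon$ for $s\leq\rho$.

\medskip\noindent
\emph{Away from the origin.}
The remainder $R_1=R\setminus[-\lambda,\lambda]^d$ lies in the shell
$\lambda\leq|x|\leq\rho$. Cut it by a grid of cubes of diameter $\delta$, for a
new small $\delta$, and mark a point $z_i$ in each piece.
The $\sigma_s$-measure of the $\delta$-neighborhood of a hyperplane tends to zero
with $\delta$, uniformly for $\lambda/2\leq s\leq\rho+1$.
Hence, for small $\delta$, the union of the cubes which we use has
$\sigma_s$-measure at most $2\epsilon$ for every $s$. Likewise, the set $Y$ of
points whose $\delta$-ball lies in $U_1$ satisfies
$\sigma_s(Y)\geq\eta-3\epsilon$ for $\lambda\leq s\leq\rho$.

We choose points $y_i\in Y$ in turn, with $|y_i|=|z_i|$ and at distance more than
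$2\delta$ from all earlier choices. Put $s=|z_i|$. An earlier point $y_j$ matters
only if $\bigl||z_j|-s\bigr|\leq2\delta$, and then its cube lies in the shell
$\bigl||x|-s\bigr|\leq3\delta$. By comparing volumes, we see that there are at
most $\kappa\epsilon(s/\delta)^{d-1}$ such indices $j$. Each excludes
$\sigma_s$-measure at most $\kappa(\delta/s)^{d-1}$.
Since $\kappa^2\epsilon<\eta-3\epsilon$, a choice is always possible.

An orthogonal map which sends $z_i$ to $y_i$ carries the $i$th piece into the
$\delta$-ball about $y_i$. These balls are disjoint and lie in $U_1$.
The pieces placed in the two steps form the required part $C$. \qed

\end{document}
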